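# CONTRACTIVE NETWORKS OF SPIKES AND GAUSSIAN RHYTHMS: KALIKOW DECOMPOSITION AND PERFECT SIMULATION AT A COST INDEPENDENT OF THE NETWORK SIZE

Claude

*Autonomous unpublished manuscript*

The neurons and rhythms recorded in an experiment belong to a much larger network. For spike trains alone, Kalikow decompositions allow the recorded part to be simulated exactly without simulating the rest. This tool has been missing for the HM-MVAR model, which couples spikes with Gaussian wavelet coefficients. We first determine when an additive Gaussian transition has a Kalikow decomposition, and find the optimal worst-case order of its mean size. We then simulate the model exactly even when no decomposition exists. Assume that the Lipschitz constants of the inputs of each variable sum to at most $\rho<1$, that baselines are bounded, that noise scales are bounded above and below, and that the requested spikes have probabilities bounded away from 0 and 1. If one can draw a parent of a variable in proportion to its weight, then any $f$ variables can be sampled exactly in at most $\exp(C\log^2(2f))$ real-number operations on average. The constant does not depend on the number of neurons, the number of rhythms, the in-degree or the memory, all of which may be infinite. The masks may be unbounded. When the conditional means have uniformly bounded range, the cost is linear in $f$. No bound of this kind holds at $\rho=1$.

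*MSC2020 subject classifications:* Primary 60K35, 65C05; secondary 62M10, 92B20.

*Keywords and phrases:* Autoregressive process, Hawkes process, Kalikow decomposition, Perfect simulation, Bernoulli factory.

## 1. Introduction

An electrode gives access to the spikes of a few neurons and to the rhythms of a few local field potentials (LFPs). The HM-MVAR model of Spaziani, Girardeau, Bethus and Reynaud-Bouret [19] describes both at once. Each spike is a Bernoulli variable, each wavelet coefficient of an LFP is Gaussian, and their conditional means are sums of Lipschitz functions of earlier variables, built from so-called masks. The recorded variables also interact with a huge number of unrecorded ones. To compare a model of the whole system with data, one needs the law of a small window of it, and simulating everything else is out of reach.

For spike trains, the standard answer is a Kalikow decomposition [10, 3, 6]. A transition is written as a mixture of transitions that each read a finite neighborhood. Following these neighborhoods backwards gives a genealogy. If it is dominated by a subcritical branching process, one neuron of an infinite network can be simulated exactly. Ost and Reynaud-Bouret [16] use this construction to study the Lasso in partially observed networks, and Phi, Löcherbach and Reynaud-Bouret [17] extend it to continuous time.

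For rhythms, much less is available. The authors of [19] name the lack of a Gaussian Kalikow decomposition as the reason why the method of [16] does not apply to their model. Leblanc [12] proves existence and stability for finitely many nodes, with spikes in continuous time, under a spectral radius condition. Wilson [20] samples linear Gaussian fields exactly on a whole finite graph. Faipeur [5] applies coupling from the past to a nearest-neighbor linear Gaussian field on $\mathbb Z^d$ with sufficiently small interaction.

Exact sampling of a few coordinates has also been studied for spin systems. Anand and Jerrum [1] treat graphs of subexponential growth. Liu, Wang and Yin [13] treat general graphs when a recursion is subcritical. The recent work [21] reaches graphs of arbitrary growth through coupling independence, at a cost polynomial in the maximal degree. These results concern finite alphabets, and their costs depend on the degree.

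The HM-MVAR model raises two further difficulties. First, even for bounded masks and arbitrarily strong contraction, every Kalikow decomposition may have a large mean size, and Dobrushin's condition may fail. Second, if a variable has infinitely many parents with unbounded masks, its transition has no Kalikow decomposition at all: one unread parent can move the mean arbitrarily far. To our knowledge, no exact simulation method covers nonlinear networks of this kind.

The contributions of this article are the following.

- We characterize the additive Gaussian transitions that have a Kalikow decomposition, and construct one whose mean size has the optimal worst-case order (Theorem 3.1).
- For contractive networks whose conditional means have uniformly bounded range, we compute each coordinate of one realization at bounded expected cost, whether or not the genealogy is subcritical (Theorem 4.1).
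- For contractive networks with arbitrary Lipschitz masks, we sample any finite window exactly, provided its spikes are nondegenerate. The expected cost depends only on the size of the window and on the two constants of the assumptions (Theorem 5.1). This is the main result.

Section 2 presents the networks and the cost model. Sections 3, 4 and 5 give the three results and the lemmas on which they rest. All the proofs are in the Supplementary Material below.

## 2. The model

### 2.1. Notation

Let $V$ be a countable set of *sites*. Each site $v$ has a time $t(v)\in\mathbb R$ and a scale $\sigma_v$, and is either a *spike site* or a *rhythm site*. Its conditional mean is

$$m_v(y)=\mu_v+\sum_{u\in V}g_{vu}(y_u).\tag{1}$$

Here $g_{vu}:\mathbb R\to\mathbb R$ is $\Gamma_{vu}$-Lipschitz, $g_{vu}(0)=0$, and $\Gamma_{vu}=0$ unless $t(u)<t(v)$.

A *solution* is a field $Y$ with $\sup_v\mathbb E|Y_v|<\infty$ such that, given all the other variables of time at most $t(v)$,

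- $Y_v$ has law $\mathcal N(m_v(Y),\sigma_v^2)$ at a rhythm site;
- $Y_v\in\{0,\sigma_v\}$ has mean $m_v(Y)$ at a spike site.

**ASSUMPTION $\mathbf A(\rho,b)$.** Here $1/2\le\rho<1$ and $b\ge2$. For every $v$,

$$\sum_u\Gamma_{vu}\le\rho,\qquad|\mu_v|\le b,\qquad1\le\sigma_v\le b.$$

At a spike site, $m_v(y)\in[0,\sigma_v]$ for all bounded $y$.

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $(\rho,b)$ and may change from line to line.

**LEMMA 2.1.** *Under $\mathbf A(\rho,b)$, a solution exists and its law is unique.*

**EXAMPLE** (The HM-MVAR model). Take as sites the spike variables and wavelet coefficients of [19], with spiking probabilities always in $[0,1]$. For two nodes $i,i'$, let $\bar H_{ii'}$ be the sum of $|h^i_{i'}|$ over all lags and masks. If $\bar H$ has spectral radius less than one, then $\bar Hr\le\rho r$ for some positive vector $r$ and some $\rho<1$. Dividing the variables of node $i$ by $r_i$, with $r$ normalized to be small enough, gives $\mathbf A(\rho,b)$ for some $b$. By uniqueness, the solution is block stationary.

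This includes the range of [19, Theorem 3.2]. In the notation of that theorem, the column sums of $\bar H$ are at most $2^J\sum_be_b<1$.

**EXAMPLE** (Infinitely many rhythms). Place a rhythm site at time $k2^{-j}$ for every $j\ge0$ and $k\in\mathbb Z$, measured in units of its own noise. Fine and coarse scales may act on each other and on infinitely many neurons. The times are dense, so there is no next variable to simulate. The results below apply as soon as $\mathbf A(\rho,b)$ holds.

### 2.2. Mixture form and cost

Write $\operatorname{osc}g=\sup g-\inf g$, and let $\partial$ be an extra symbol. If $\sum_u\operatorname{osc}g_{vu}\le\beta_v$ with $1\le\beta_v<\infty$, then $m_v$ has the *mixture form*

$$m_v(y)=\alpha_v+\beta_v\sum_{u\in V\cup\{\partial\}}\pi_{vu}\,q_{vu}(y_u),\qquad\beta_v\pi_{vu}\gamma_{vu}\le\Gamma_{vu}.\tag{2}$$

Here $\pi_v$ is a probability, $q_{vu}$ is $\gamma_{vu}$-Lipschitz with values in $[0,1]$, and $q_{v\partial}$ is constant. It suffices to take $\pi_{vu}=\operatorname{osc}g_{vu}/\beta_v$ and $q_{vu}=(g_{vu}-\inf g_{vu})/\operatorname{osc}g_{vu}$. A spike site always has this form with $\alpha_v=0$ and $\beta_v=\sigma_v$, and we always use this choice.

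An algorithm starts from the requested sites. At any site $v$ that it has reached, it may

- read the type, $\mu_v$ and $\sigma_v$;
- draw a parent $u$ with probability $\Gamma_{vu}/\rho$, obtaining $\partial$ with the remaining probability, and then read $\Gamma_{vu}$ and evaluate $g_{vu}$ and $g'_{vu}$ (set to 0 where it does not exist);
- when $v$ has the form (2), read $\alpha_v$ and $\beta_v$, draw $u$ from $\pi_v$, and then read $\gamma_{vu}$ and evaluate $q_{vu}$.

Each query costs one unit. So does an elementary operation on real numbers, a memory access, or a draw from one of the explicit laws used below. For a finite network with finite memory, the parent draws can be implemented by alias tables computed once.

## 3. Kalikow decomposition of a Gaussian transition

A *Kalikow decomposition* of a transition $K(y,\cdot)$, defined on bounded configurations, is an identity

$$K(y,\cdot)=\sum_A\lambda(A)\,K_A(y_A,\cdot).$$

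Here $\lambda$ is a probability on finite subsets of $V$ that does not depend on $y$, and each $K_A$ is a probability kernel. Its *mean size* is $\sum_A\lambda(A)|A|$.

**THEOREM 3.1.** *Let $K(y,\cdot)=\mathcal N(\mu+\sum_ug_u(y_u),1)$, where $g_u(0)=0$ and the Lipschitz constants of the $g_u$ are summable.*

*(i) A Kalikow decomposition exists if and only if $\beta=\sum_{u\notin A_0}\operatorname{osc}g_u$ is finite for some finite set $A_0$.*

*(ii) In this case, there is one of mean size at most $|A_0|+C(\beta+\beta^2)$, with $C$ absolute.*

*(iii) Fix $\beta,h>0$ and take $k$ parents with $g_u(x)=(h/k)\min(x_+,\beta/h)$. As $k\to\infty$, every decomposition has mean size at least $\max(\beta/\sqrt{2\pi},\beta^2/4)-o(1)$.*

The obstruction suspected in [19] is therefore real for identity masks with infinite memory, and disappears for bounded masks with summable weights. In (iii), the Lipschitz constants sum to $h$, which may be arbitrarily small. Contraction thus gives no control on the mean size.

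The construction turns coins of unknown bias into an exact Gaussian variable. It belongs to the family of Bernoulli factories [15], and uses rejection from a power series in the spirit of [2, 4]. Two additional features matter here. The number of coins is chosen before any coin is read, and their total influence is almost as small as possible.

**LEMMA 3.2** (Gaussian factory). *Let $\beta,\sigma>0$, $a_0\in(0,1]$ and $D=\lceil(\beta/(2\sigma a_0))^2\rceil$. One can draw an integer $N$, a function $\Psi:\{0,1\}^N\to\mathbb R$ and weights $\ell_1,\dots,\ell_N$ with the following properties, where $C$ is absolute.*

*(i) For every $p\in[0,1]$, if the $\xi_i$ are i.i.d. Bernoulli$(p)$ and independent of this draw, then $\Psi(\xi)\sim\mathcal N(\beta p,\sigma^2)$.*

*(ii) Changing bit $i$ changes $\Psi$ by at most $\ell_i$.*

*(iii) With $L=\sum_i\ell_i$,*

$$\mathbb EL\le(1+Ca_0)\beta,\qquad\mathbb EL^2\le C\sigma^2D,\qquad\mathbb EN\le C\beta\sqrt D/\sigma.$$

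*(iv) There is a size $S\ge N$ with $\mathbb Ee^{S/(CD)}\le2$ such that the draw costs at most $CS$. So does the computation of the extreme values of $\Psi$ when some of the bits are fixed.*

## 4. Perfect simulation for bounded masks

**THEOREM 4.1.** *Assume $\mathbf A(\rho,b)$, and that every site has the form (2) with $\beta_v\le\beta$. The solution can be constructed from independent marks attached to the sites, in such a way that each $Y_v$ is computed exactly at expected cost at most*

$$T(\beta)=\exp\big(C\log^2(2\beta)\big).$$

*Hence any $f$ coordinates of the same realization cost at most $fT(\beta)$ on average.*

The cost bound does not involve the $\alpha_v$, and its proof only needs $\sigma_v\in[1/2,b]$ at rhythm sites. We use this freedom in Section 5.

### 4.1. Marks and coins

Fix $\eta>0$ with $(1+\eta)\rho<1$, and then $a_0$ such that $\mathbb EL\le(1+\eta)\beta$ in Lemma 3.2. At a rhythm site, draw $\Psi$ with parameters $(\beta_v,\sigma_v)$ and set $\Psi_v=\alpha_v+\Psi$. At a spike site, set $N_v=1$, $\Psi_v(\xi)=\sigma_v\xi$ and $\ell_1=\sigma_v$.

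We call the arguments of $\Psi_v$ the *coins* of $v$. Each coin $e$ receives an independent parent $u(e)\sim\pi_v$ and an independent uniform threshold $U_e\in[0,1]$. Write $q_e$ and $\gamma_e$ for $q_{vu(e)}$ and $\gamma_{vu(e)}$. The field is defined by

$$Y_v=\Psi_v\big((\xi_e)_{e\text{ coin of }v}\big),\qquad\xi_e=\mathbb 1\{U_e<q_e(Y_{u(e)})\}.\tag{3}$$

The *environment* consists of all these marks except the thresholds. Marks are drawn when first needed and then stored.

### 4.2. The algorithm

The algorithm keeps a set $\mathcal M$ of sites whose values have been computed. Given $\mathcal M$, we define the status of a coin $e$ at depth $j\ge0$.

- If $u(e)\in\mathcal M\cup\{\partial\}$, the coin is *known* at every depth.
- Otherwise, it is *unknown* at depth 0. For $j\ge1$, fix the coins of $u(e)$ that are known at depth $j-1$, and let the others vary. Let $I$ be the smallest interval containing the resulting values of $\Psi_{u(e)}$, and let $z$ be its midpoint. The coin is unknown at depth $j$ if
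$$q_e(z)-\gamma_e|I|/2\le U_e<q_e(z)+\gamma_e|I|/2.\tag{4}$$
If (4) fails, $\xi_e$ is determined and the coin is known.

Fix an integer $n$. To compute $Y_v$, start with $\mathcal M=\emptyset$ and call Resolve$(v)$.

> **Resolve$(x)$.** Examine the coins of $x$ in order. Whenever a coin $e_0$ is unknown at depth $n$:
>
> 1. Set $u_1=u(e_0)$. For $i=1,\dots,n-1$, choose $e_i$ among the coins of $u_i$ that are unknown at depth $n-i$, with probability proportional to its weight, and set $u_{i+1}=u(e_i)$.
> 2. Call Resolve$(u_n)$, ..., Resolve$(u_1)$, in this order.
>
> Record the value of each coin. Then compute $Y_x$ and add $x$ to $\mathcal M$.

Step 1 is always possible, because (4) forces $|I|>0$. We call $(e_0,u_1,\dots,e_{n-1},u_n)$ a *line*, and $u_1,\dots,u_n$ its sites.

**LEMMA 4.2.** *For a suitable $n\le C\log(2\beta)$, the probability that at least $k$ lines are drawn is at most $e^{-k}$.*

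A rhythm may act on a great many variables, so that many coins are unknown for the same reason. Resolving one whole line before examining the next coin handles this dependence. Every further recursion then requires a new long line, disjoint from the previous ones, and such lines are unlikely. The intervals in (4) come from bounding chains [8], and the counting of lines is akin to the witness trees of [14].

## 5. Perfect simulation for arbitrary Lipschitz masks

**THEOREM 5.1.** *Assume $\mathbf A(\rho,b)$. Let $F$ be a set of $f\ge1$ sites, and assume that $m_v/\sigma_v\in[1/b,1-1/b]$ at the spike sites of $F$. There is an algorithm whose output has exactly the law of $(Y_v)_{v\in F}$, and whose expected cost is at most*

$$\exp\big(C\log^2(2f)\big),\qquad C=C(\rho,b).$$

Nothing is assumed about the decay of the interactions beyond summability, nor about the number of children of a site. The condition on spikes concerns only those of $F$. As one application, a fully specified network can be tested against a recording by an exact Monte Carlo test, at a simulation cost that does not grow with the number of unrecorded units.

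The condition $\rho<1$ cannot be relaxed. Consider a chain of $n$ rhythm sites with $Y_i=Y_{i+1}+\varepsilon_i$ and $Y_n=\varepsilon_n$, so that $Y_1\sim\mathcal N(0,n)$. The chains of lengths $n$ and $2n$ answer all queries identically until the $n$th site is reached. The total variation distance between $\mathcal N(0,n)$ and $\mathcal N(0,2n)$ is a positive constant. An algorithm that is exact on both chains therefore has expected cost at least of order $n$.

### 5.1. Clipped networks

Let $\kappa_s(x)=\max(-s,\min(x,s))$. For $s>b$, the network *clipped at $s$* is obtained by replacing every $g_{vu}$ by $g_{vu}\circ\kappa_s$. Its rhythm sites have the form (2), with

$$\alpha_v=\mu_v-\rho s,\quad\beta_v=2\rho s,\quad\pi_{vu}=\frac{\Gamma_{vu}}\rho,\quad q_{vu}=\frac12+\frac{g_{vu}\circ\kappa_s}{2s\Gamma_{vu}},\quad q_{v\partial}=\frac12.$$

So each coordinate costs at most $T(2s)$. This remains true if we *freeze* finitely many sites, that is, replace them by constants. It also remains true if we add an *auxiliary copy* of a site: a new site with the same conditional mean and no children.

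Clipping is biased at every finite level. We remove the bias by rejection, with a level that depends on the proposed value. High levels are expensive and must be used rarely, so the rare events that they account for have to be produced directly.

### 5.2. Planting a large noise

**LEMMA 5.2.** *Let $\delta>0$ be known. From i.i.d. Bernoulli$(p)$ bits with unknown $p\ge2\delta$, one can produce a Bernoulli$(\delta/p)$ bit using at most $10\delta^{-2}$ of them on average.*

Consider a network clipped at $s$, possibly with frozen sites. Let $w$ be a subprobability on its unfrozen rhythm sites, which can be sampled at expected cost at most $C$. Let $t>0$, $\Delta\sim\mathcal N(0,2)$ and

$$Q(t)=\mathbb P(|\Delta|>t)\le e^{-t^2/4}.$$

For a configuration $y$, put $\varepsilon_u(y)=(y_u-m_u(y))/\sigma_u$ and

$$\chi(y)=\sum_uw(u)\,\mathbb P\big(|\varepsilon_u(y)-\varepsilon'|>t\big),\qquad\varepsilon'\sim\mathcal N(0,1).$$

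The *planted field* $\tilde Y$ is defined as follows. Draw $u\sim w$, draw $\Delta$ conditioned on $|\Delta|>t$, and replace the transition at $u$ by $\mathcal N(m_u+\sigma_u\Delta/2,\sigma_u^2/2)$.

**LEMMA 5.3.** *Let $E$ be an event depending on finitely many coordinates, on which $\chi\ge2\delta$. One can generate a bit $\zeta$, equal to 0 unless a site was drawn and $\tilde Y\in E$, such that for every bounded measurable $H$,*

$$\mathbb E[H(Y)\mathbb 1_E(Y)]=\frac{Q(t)}\delta\,\mathbb E[H(\tilde Y)\zeta].$$

*Apart from testing whether $\tilde Y\in E$, the expected cost is at most $C\delta^{-2}T(2s)$.*

Choosing one cause of a rare event and then dividing by the number of causes is the idea of Karp and Luby [11]. Here this number is the infinite sum $\chi$, which is never computed.

### 5.3. The clipping error

Let $\varphi_v(\cdot,m)$ be the density of the transition at $v$ when its mean is $m$, with respect to Lebesgue or counting measure. For a possible value $y$ of $Y_F$, put

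$$\Lambda=\prod_{v\in F}\varphi_v(y_v,m_v),\qquad\Lambda_v=\partial_m\varphi_v(y_v,m_v)\prod_{v'\in F\setminus\{v\}}\varphi_{v'}(y_{v'},m_{v'}).$$

Let $p_s(y)$ be the expectation of $\Lambda$ in the network clipped at $s$ with $F$ frozen at $y$. Let $p(y)$ be the same expectation without clipping.

A *path* is a sequence $\mathbf u=(u_0,\dots,u_r)$ of sites with decreasing times, where $r\ge1$, $u_0\in F$, the other sites are outside $F$, and $u_r$ is a rhythm site. Write $\mathbb E^{s,y,\mathbf u}$ for expectation in the network clipped at $s$, with $F$ frozen at $y$, and with each spike site $u_i$, $i\ge1$, frozen at an independent uniform value in $[0,\sigma_{u_i}]$.

**LEMMA 5.4.** *The functions $p$ and $p_s$ are the densities of $Y_F$ in the original and clipped networks. If $s_*>b$ and $s_*\ge|y|_\infty$, then*

$$p(y)-p_{s_*}(y)=\int_{s_*}^\infty\sum_{\mathbf u}\Big(\prod_{i=1}^r\Gamma_{u_{i-1}u_i}\Big)\,\mathbb E^{s,y,\mathbf u}\big[\Lambda_{u_0}J_{\mathbf u}\mathbb 1\{|Y_{u_r}|>s\}\big]\,ds,\tag{5}$$

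*where*

$$J_{\mathbf u}=\operatorname{sgn}(Y_{u_r})\prod_{i=1}^r\frac{g'_{u_{i-1}u_i}(\kappa_s(Y_{u_i}))}{\Gamma_{u_{i-1}u_i}}\prod_{i=1}^{r-1}\mathbb 1\{|Y_{u_i}|<s\}\in[-1,1].$$

Each term of (5) involves finitely many coordinates of a bounded network, conditional means that can be estimated, and one rare event that can be planted. Choosing a term at random, as in [18], gives an unbiased estimator. The essential point is that this estimator is small with probability one.

**LEMMA 5.5.** *Under the assumptions of Theorem 5.1, there is $C_1=C_1(\rho,b)$ with the following property. If $R\ge1$, $|y|_\infty\le R$ and $s_*=C_1\sqrt f\,R$, one can generate a bit of mean $p(y)/(2p_{s_*}(y))$ at expected cost at most $f\exp(C\log^2s_*)$.*

The expensive part of this correction is run with very small probability, a device also used for finite Markov chains in [7].

### 5.4. The algorithm

For a large constant $C_2$, set

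$$R_k=2^kC_2f,\qquad s_k=C_1\sqrt f\,R_k,\qquad t_k=\frac{(1-\rho)R_{k-1}}{4b},\qquad\delta'=\frac{1-\rho}{16C_1f^{3/2}}.$$

Let $E_0=\{|Y_F|_\infty\le R_0\}$ and $\theta_0=1$. For $k\ge1$, let $E_k=\{R_{k-1}<|Y_F|_\infty\le R_k\}$ and $\theta_k=Q(t_k)/\delta'$. We choose $C_2$ so that $t_k\ge1$ and $\theta_k\le\exp(-4^k)$ for all $k\ge1$ and all $f$.

Finally, for a rhythm site $u$, put

$$w(u)=\frac{1-\rho}f\sum_{v\in F}\sum_{r\ge0}(\Gamma^r)_{vu}.\tag{6}$$

To sample $w$, start from a uniform site of $F$ and make $r$ successive parent draws, where $r$ has law $(1-\rho)\rho^r$. The attempt fails if it meets $\partial$ or ends at a spike site.

Repeat the following round until it produces an output.

> 1. Choose $k\ge0$ with probability $\theta_k/2$. With the remaining probability, end the round.
> 2. If $k=0$, sample $y=Y_F$ in the network clipped at $s_0$, and continue if $E_0$ holds. If $k\ge1$, apply Lemma 5.3 with $(s_k,w,t_k,E_k,\delta')$, set $y=\tilde Y_F$, and continue if $\zeta=1$.
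> 3. Output $y$ with probability $p(y)/(2p_{s_k}(y))$, using Lemma 5.5.

## 6. Conclusion

Additive Gaussian transitions have a Kalikow decomposition exactly when all but finitely many inputs have summable oscillations. Local perfect simulation needs neither a subcritical decomposition nor any decomposition of the original transitions. Under the uniform bounds of Theorem 5.1, contraction is enough.

Our constants deteriorate quickly as $\rho$ approaches 1, and we make no claim about practical running times. For unbounded masks, we do not know whether the quasi-polynomial dependence on $f$ can be made linear. It would also be interesting to allow spikes in continuous time with unbounded intensities, as in [12].

## SUPPLEMENTARY MATERIAL

### S.1. Proof of Lemma 2.1

Take independent standard Gaussian variables $\varepsilon_v$ and uniform variables $U_v$. Consider the equations

$$Y_v=m_v(Y)+\sigma_v\varepsilon_v\qquad\text{or}\qquad Y_v=\sigma_v\mathbb 1\{\sigma_vU_v<m_v(Y)\},$$

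according to the type of $v$. If two inputs $Y,Y'$ have pasts that are jointly independent of the noise at $v$, the two outputs are at $L^1$ distance

$$\mathbb E|m_v(Y)-m_v(Y')|\le\sum_u\Gamma_{vu}\mathbb E|Y_u-Y'_u|.\tag{7}$$

Picard iteration from 0 therefore converges for the norm $\sup_v\mathbb E|Y_v|$. In the limit $Y^*$, each coordinate depends only on its own noise and on strictly earlier noises. So $Y^*$ is a solution.

Conversely, let $Y$ be any solution. At a rhythm site, set $\varepsilon_v=(Y_v-m_v)/\sigma_v$. At a spike site, use extra randomness to draw $U_v$ uniformly on $[0,m_v/\sigma_v)$ if $Y_v=\sigma_v$, and on $[m_v/\sigma_v,1]$ otherwise. Each noise has the required law, and is independent of the values and noises at the other sites of time at most $t(v)$. Ordering any finite set of sites by time shows that the noises are independent. Then (7) gives $Y=Y^*$. ∎

We record three consequences. They also hold for clipped networks, and when finitely many sites are frozen at values bounded by $R\ge1$.

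(a) By Minkowski's inequality along the iteration, $\|Y_v\|_2\le\max(R,2b/(1-\rho))$. Hence $\|m_v\|_2\le CR$.

(b) Set to zero all the sites outside finite sets $V_j\uparrow V$. Then every $Y_v$ and $m_v$ converges in $L^1$. Indeed, by (7) and dominated convergence, the upper limits $d_v$ of the errors are bounded and satisfy $d\le\Gamma d$, so $d=0$.

(c) As $s\to\infty$, the clipped field $Y^s$ and its conditional means converge in $L^1$ to the unclipped ones. Indeed, $(1-\rho)\sup_v\mathbb E|Y_v^s-Y_v|\le\sup_v\mathbb E(|Y_v|-s)_+$, which tends to 0 by (a).

### S.2. Proof of Lemma 3.2

All constants in this proof are absolute. Let $\phi$ be the standard Gaussian density and $0<a\le1$. We first produce $\mathcal N(a(2p-1),1)$.

*A positive series.* Put $p_z=p$ for $z\ge0$ and $p_z=1-p$ for $z<0$. Expanding the squares gives

$$\phi\big(z-a(2p-1)\big)=\phi(|z|+a)\,e^{2a|z|p_z+2a^2p(1-p)}=\sum_{i,j\ge0}\psi_{ij}(z)\,p_z^i\,p^j(1-p)^j,\tag{8}$$

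where

$$\psi_{ij}(z)=\phi(|z|+a)\frac{(2a|z|)^i(2a^2)^j}{i!\,j!}.$$

Define a finite measure on *proposals* of three types.

- Type 0 is a real $z$ with density $\psi_{00}$. It returns $z$.
- Type 1 is a real $z>0$ with density $\psi_{10}$. It reads one bit, and returns $z$ if the bit is 1 and $-z$ otherwise.
- Type 2 is a triple $(z,i,j)$ with $i+2j\ge2$ and density $\psi_{ij}(z)$. It reads $i+2j$ bits. It returns $z$ if the first $i$ equal $\mathbb 1\{z\ge0\}$, the next $j$ equal 1 and the last $j$ equal 0. Otherwise it fails.

Let $z_0,z_1,z_2$ be the masses of the three types. Draw independent proposals from the normalized measure, up to the first one of type 0 or 1. Give them disjoint bits, and output the first value returned. The list does not depend on the bits, and its last proposal never fails. By (8), one proposal returns a value with subdensity proportional to $\phi(z-a(2p-1))$. The output therefore has the required law.

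*Weights and moments.* Give weight $2z$ to the bit of a type 1 proposal. Give weight $2\sum|z|$, summed over the whole list, to each bit of a type 2 proposal. These weights satisfy (ii). We have

$$1/z_0\le1+Ca,\qquad z_1\le Ca,\qquad z_2\ge2a^2z_0,$$

and, using $\phi(|z|+a)\le\phi(z)$ and $a^{i+2j}\le a^2$,

$$\sum_{i+2j\ge2}\int e^{i+2j+|z|}\psi_{ij}(z)\,dz\le Ca^2.$$

So the number $G$ of type 2 proposals is geometric, with stopping probability bounded below, and $\mathbb EG^2\le Ca^2$. Given $G$, the proposals are independent. Their numbers of bits and their values $|z|$ have exponential moments bounded uniformly in $a$.

It follows that the type 2 bits have expected number and expected total weight at most $Ca^2$. A type 1 bit is present with probability at most $Ca$, and contributes an expected weight

$$\frac1{z_0+z_1}\int_0^\infty4az^2\phi(z+a)\,dz\le2a(1+Ca).$$

Thus the total weight $L_1$ and the number of bits $N_1$ satisfy

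$$\mathbb EL_1\le2a(1+Ca),\qquad\mathbb EL_1^2\le C,\qquad\mathbb EN_1\le Ca.$$

The total number $S_1$ of proposals and bits satisfies $\mathbb Ee^{S_1/C}\le2$. When some bits are fixed, one scan of the list gives all the possible outputs.

*Summation.* Take $a=\beta/(2\sigma\sqrt D)\le a_0$ and $D$ independent copies, with outputs $X_1,\dots,X_D$. Put

$$\Psi=\frac\beta2+\frac\sigma{\sqrt D}\sum_{i=1}^DX_i,$$

and multiply the weights by $\sigma/\sqrt D$. Then $\Psi\sim\mathcal N(\beta p,\sigma^2)$, and $\mathbb EL\le2a\sigma\sqrt D(1+Ca)\le\beta(1+Ca_0)$. The other bounds follow by summation and Jensen's inequality. ∎

### S.3. Proof of Theorem 3.1

Suppose that a decomposition exists, and take $A$ with $\lambda(A)>0$. If $\sum_{u\notin A}\operatorname{osc}g_u=\infty$, there are finitely supported configurations that vanish on $A$ and whose means $m$ are arbitrarily large in absolute value. For all of them, $\mathcal N(m,1)\ge\lambda(A)K_A(0,\cdot)$. Then $K_A(0,\cdot)$ gives mass zero to every compact set, which is impossible.

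Conversely, let $\beta<\infty$. The case $\beta=0$ is trivial. Otherwise, write the sum over $u\notin A_0$ as a constant plus $\beta\sum_u\pi_uq_u(y_u)$, with $\pi_u=\operatorname{osc}g_u/\beta$ and $q_u\in[0,1]$. Apply Lemma 3.2 with $a_0=\sigma=1$. Produce each bit by drawing $u\sim\pi$ and then a Bernoulli$(q_u(y_u))$ variable. Let $A$ consist of $A_0$ and the sites drawn. Its law does not depend on $y$, and conditioning on $A$ gives a decomposition. Its mean size is at most $|A_0|+C\beta(1+\beta)$. This proves (i) and (ii).

For (iii), let $A\sim\lambda$. Changing $y_u$ from 0 to $\beta/h$ shifts the mean by $\beta/k$. The total variation distance between the two transitions is at most $\mathbb P(u\in A)$, and is equivalent to $\beta/(k\sqrt{2\pi})$. Summing over $u$ gives the first bound.

Next, let the $hy_u/\beta$ be i.i.d. Bernoulli variables with parameter either $1/2+\delta$ or $1/2-\delta$. The output depends on $y$ only through $(A,y_A)$. Hence the Kullback–Leibler divergence between the two output laws is at most

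$$\mathbb E|A|\cdot2\delta\log\frac{1+2\delta}{1-2\delta}.$$

As $k\to\infty$, these laws converge to Gaussian laws of variance 1 whose means differ by $2\beta\delta$. By lower semicontinuity, the lower limit of the divergence is at least $2\beta^2\delta^2$. Letting $\delta\to0$ gives the second bound. ∎

### S.4. Proof of Lemma 4.2

*The field.* For two inputs, a coin with parent $u$ takes different values with probability at most $\gamma_{vu}\mathbb E|Y_u-Y_u'|$. By (2) and Lemma 3.2, the map (3) therefore contracts $\sup_v\mathbb E|Y_v|$ by the factor $(1+\eta)\rho$. Picard iteration gives a fixed point in which $Y_v$ depends only on the marks of $v$ and of strictly earlier sites.

Given the past, the coins of $v$ are i.i.d. with mean $(m_v-\alpha_v)/\beta_v$. So this fixed point is a solution. By induction, all the values found by the algorithm are its values.

*The lines form a tree.* When a line is drawn from a coin of $x$, every site of an earlier line is either in $\mathcal M$ or on the chain of lines leading from $v$ to $x$. The sites of the new line are outside $\mathcal M$ and strictly earlier than $x$. So they are new.

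The first $k$ lines thus form a tree $\mathcal T$ rooted at $v$, with $nk$ other distinct sites and with edges labeled by coins. The tree determines the depth-first order in which its lines were drawn. It also determines the set $\mathcal M_j$ in force when line $j$ was drawn: this set consists of the sites of the earlier lines that are not on the tree path from $v$ to the owner of the first coin of line $j$.

*Probability of a given tree.* Fix the environment and a possible tree $\mathcal T$. Consider a site $u_i$ on line $j$. Compute all statuses with the deterministic set $\mathcal M_j$ and the true values of $Y$ on it. Let $W_i$ be the total weight of the coins of $u_i$ that are unknown at depth $n-i$. Attach to $u_i$ the factor

$$\mathbb 1\{e_{i-1}\text{ is unknown at depth }n-i+1\}\times\begin{cases}\ell_{e_i}/W_i&\text{if }i<n,\\1&\text{if }i=n,\end{cases}$$

understood as 0 if $W_i=0$. Given all the marks, the probability that the first $k$ lines form $\mathcal T$ is at most the product of these $nk$ factors.

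The factor of $u_i$ depends only on $U_{e_{i-1}}$ and on thresholds belonging to sites of time at most $t(u_i)$. The coin $e_{i-1}$ belongs to a strictly later site. Its threshold therefore appears in no factor attached to another site of time at most $t(u_i)$.

We can thus integrate these thresholds one at a time, treating the sites in decreasing order of time. In (4) we have $|I|\le W_i$, so each indicator integrates to at most $\gamma_{e_{i-1}}W_i$. Since $W_n\le L_{u_n}$, we obtain

$$\mathbb P(\mathcal T\mid\text{environment})\le\prod_{\text{lines}}\Big(\gamma_{e_0}L_{u_n}\prod_{i=1}^{n-1}\ell_{e_i}\gamma_{e_i}\Big).\tag{9}$$

*Sum over trees.* By Lemma 3.2, there is $B=C\beta^2\ge2$ such that, at every site,

$$\mathbb Ee^{S_x/B}\le2,\qquad\mathbb EL_x^2\le C\beta^2,\qquad\mathbb EL_x\le(1+\eta)\beta_x.\tag{10}$$

Since $\binom Nr\le(2B)^re^{N/(2B)}$, the Cauchy–Schwarz inequality gives

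$$\mathbb E\Big[\binom{N_x}r(1+L_x)\Big]\le(C\beta^3)^r,\qquad r\ge1.$$

Fix the shape of the tree and its sites. Sum (9) over the coin labels and average over the environment. The expectation factorizes over the sites, which are distinct.

A coin of $x$ required to have parent $u$ contributes $\pi_{xu}\gamma_{xu}\le\Gamma_{xu}/\beta_x$. Apart from the factors $\Gamma_{xu}$, a site therefore contributes at most

- $(C\beta^3)^r$ if $r\ge1$ lines start from its coins, since $\beta_x\ge1$;
- $1+\eta$ if no line starts there and it is not the last site of its line;
- $(1+\eta)\beta$ if no line starts there and it is the last site of its line.

The numbers $r$ sum to $k$, and there are $k$ last sites. Summing the product of the $\Gamma$'s over the sites, starting from the leaves, gives at most $\rho^{nk}$.

It remains to count the shapes. Give each line $n+1$ slots: one for the first line started from each of its $n$ sites, and one for the next line started from the same site as itself. This encodes a shape by an $(n+1)$-ary tree with $k$ vertices. There are at most $\binom{(n+1)k}k\le(3(n+1))^k$ of those. Altogether,

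$$\mathbb P(\text{at least }k\text{ lines})\le\Big(C(n+1)\beta^4\big((1+\eta)\rho\big)^n\Big)^k.$$

The bracket is at most $e^{-1}$ for some $n\le C\log(2\beta)$. ∎

### S.5. Proof of Theorem 4.1

By Lemma 4.2, the algorithm stops almost surely, and it returns $Y_v$. If fewer than $k$ lines are drawn, there are at most $nk$ calls to Resolve. Moreover, every site whose marks are read is reached from $v$ by a sequence of at most $nk$ coins.

Times decrease along such a sequence, so the environments met are independent. By (10), $\mathbb EN_x\le B$. The probability that one of these sequences ends at a site of size greater than $d$ is therefore at most $4B^{nk}e^{-d/B}$. This is at most $e^{-k}$ for $d=B(nk\log B+k+2)$.

Outside these two events, the cost is at most $Cnk(n+1)d^{n+1}\le(2\beta k)^{Cn}$. Thus

$$\mathbb P\big(\text{cost}>(2\beta k)^{Cn}\big)\le2e^{-k},\qquad k\ge1.$$

Summing over $k$ bounds the expected cost by $(C\beta n)^{Cn}\le\exp(C\log^2(2\beta))$. For several coordinates, keep the marks and restart each time with $\mathcal M=\emptyset$. ∎

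### S.6. Proof of Lemma 5.2

We use the following theorem of Huber [9]. Given $A>1$ and $\epsilon\in(0,1)$, one can turn i.i.d. Bernoulli$(q)$ bits, with $Aq\le1-\epsilon$, into a Bernoulli$(Aq)$ bit using at most $9.5A/\epsilon$ of them on average.

Apply it with $q=1-p$, $A=1/(1-\delta)\le2$ and $\epsilon=\delta$. Then repeat the following step. With probability $\delta$, output 1. Otherwise, draw a Bernoulli$((1-p)/(1-\delta))$ bit, output 0 if it is 0, and start again if it is 1.

A step is repeated with probability $1-p$, so the output has mean $\delta/p$. There are $1/p\le1/(2\delta)$ steps on average, each using at most $19/\delta$ bits on average. ∎

### S.7. Proof of Lemma 5.3

Fix $u$ and use the noises of Section S.1. Let $\varepsilon'$ be an independent standard Gaussian variable, and $\Delta=\varepsilon_u-\varepsilon'$. Then

$$\varepsilon_u=\Delta/2+(\varepsilon_u+\varepsilon')/2,$$

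and the last term is $\mathcal N(0,1/2)$ and independent of $\Delta$. Conditionally on $|\Delta|>t$, the field is therefore the field planted at $u$. Summing over $u$ gives

$$\mathbb E[H(Y)\chi(Y)]=Q(t)\,\mathbb E[H(\tilde Y);\text{ a site is drawn}].\tag{11}$$

Construct $\tilde Y$ by Theorem 4.1. A Bernoulli$(\chi(\tilde Y))$ bit is obtained as follows. Draw a new site $u'\sim w$, and return 0 if this fails. Otherwise, add an auxiliary copy $Y'$ of $u'$ with its unplanted transition, and return $\mathbb 1\{|\tilde Y_{u'}-Y'|>\sigma_{u'}t\}$.

On $\{\tilde Y\in E\}$, Lemma 5.2 turns these bits into a bit $\zeta$ of conditional mean $\delta/\chi(\tilde Y)$. The stated identity is (11) applied to $H\mathbb 1_E/\chi$.

Given the planting and all the marks of $\tilde Y$, the successive bits are i.i.d. So are their costs, if we charge for each mark whenever it is read. Wald's identity bounds the conditional expected cost by $10\delta^{-2}$ times that of one bit. The latter has expectation at most $CT(2s)$. ∎

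### S.8. Proof of Lemma 5.4

*Densities.* In a finite network, the joint density is the product of the transitions. Integrating out the sites outside $F$ gives the expectation of $\Lambda$ in the frozen network.

In general, use the approximation (b) of Section S.1. The approximating densities are bounded by 1 and converge pointwise, and the laws of $Y_F$ converge weakly. Testing against continuous functions with compact support identifies $p$ and $p_s$ as the densities. By (c), $p_s(y)\to p(y)$ as $s\to\infty$.

*Finite networks with $C^1$ interactions.* Number the sites outside $F$ as $1,\dots,M$ in order of time, and write $x_j=\kappa_s(Y_j)$. Let $H_j(s,x_1,\dots,x_j)$ be the expectation of $\Lambda$ when the first $j$ of these values are prescribed. Then $H_M=\Lambda$ and $H_0=p_s(y)$.

At a rhythm site, for a $C^1$ function $h$,

$$\partial_m\,\mathbb E\,h(\kappa_s(m+\sigma\varepsilon))=\mathbb E\big[h'(x)\mathbb 1\{|Y|<s\}\big].$$

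At a spike site, which is never clipped since $s>b$,

$$\partial_m\,\mathbb E\,h(Y)=\frac{h(\sigma)-h(0)}\sigma=\frac1\sigma\int_0^\sigma h'(x)\,dx.$$

Let $\mathbb E_j$ integrate $Y_j$ against its transition. Let $\hat{\mathbb E}_j$ do the same at a rhythm site, and integrate against the uniform law on $[0,\sigma_j]$ at a spike site. By backward induction and dominated convergence, the $H_j$ are $C^1$, and for $i<j$,

$$\begin{aligned}\partial_sH_{j-1}&=\mathbb E_j[\partial_sH_j]+\mathbb E_j\big[\operatorname{sgn}(Y_j)\mathbb 1\{|Y_j|>s\}\,\partial_jH_j\big],\\\partial_iH_{j-1}&=\mathbb E_j[\partial_iH_j]+g'_{ji}(x_i)\,\hat{\mathbb E}_j\big[\mathbb 1\{|Y_j|<s\}\,\partial_jH_j\big].\end{aligned}$$

Moreover, $\partial_iH_M=\sum_{v\in F}g'_{vi}(x_i)\Lambda_v$. Also $\partial_sH_M=0$, because $y$ is not affected by clipping. Expanding these recursions gives exactly one term for each path. Hence $\partial_sp_s(y)$ is the integrand of (5), and its integral over $[s_*,s^*]$ equals $p_{s^*}(y)-p_{s_*}(y)$.

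*Passage to the limit.* We extend this last identity first to Lipschitz interactions in a finite network, by mollification, and then to infinite networks, by (b). Mollification preserves the Lipschitz bounds and the range of the spike means, and the derivatives converge almost everywhere.

In both limits, the fields and conditional means converge in $L^1$. Each $Y_{u_i}$, $i\ge1$, has a density bounded by 1. We use the following elementary fact. If $X_j\to X$ in probability with uniformly bounded densities, and if $h_j\to h$ almost everywhere with a uniform bound, then $h_j(X_j)\to h(X)$ in probability. It follows by approximating $h$ in $L^1_{\rm loc}$ by continuous functions.

So each expectation in (5) converges for almost every $s$. These expectations are bounded by 1, and the path weights sum to at most $f\rho/(1-\rho)$. Dominated convergence therefore applies on $[s_*,s^*]$.

Finally, $|m_{u_r}|\le b+\rho s$, so the integrand is bounded by $Cfe^{-cs^2}$. We can let $s^*\to\infty$. ∎

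### S.9. Proof of Lemma 5.5

*A lower bound.* Jensen's inequality, (a) and the assumption on the spikes of $F$ give

$$\log p_{s_*}(y)\ge\sum_{v\in F}\mathbb E\log\varphi_v(y_v,m_v)\ge-CfR^2.$$

So $p_{s_*}(y)\ge2\delta$ with $\delta=\exp(-C_0fR^2)$, where $C_0$ does not depend on $C_1$.

*Estimating $\Lambda$ and $\Lambda_v$.* For a rhythm site $v\in F$, take an auxiliary copy $Y'_v\sim\mathcal N(m_v,\sigma_v^2/2)$. Let $h$ be the density of $\mathcal N(0,\sigma_v^2/2)$. Given the field, $h(y_v-Y_v')$ and $-h'(y_v-Y'_v)$ have means $\varphi_v(y_v,m_v)$ and $\partial_m\varphi_v(y_v,m_v)$. Both are bounded by 1.

For a spike site, use $\mathbb 1\{Y'_v=y_v\}$ for an auxiliary copy $Y'_v$, and the exact value $\partial_m\varphi_v=\pm1/\sigma_v$.

Taking products gives conditionally unbiased estimators $\hat\Lambda\in[0,1]$ and $\hat\Lambda_v\in[-1,1]$. In particular, independent Bernoulli$(p_{s_*}(y))$ bits are available at expected cost $CfT(2s_*)$ each.

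*Estimating (5).* Draw $s=s_*+\mathrm{Exp}(1)$, a uniform $u_0\in F$, and $r\ge1$ with probability $(1-\rho)\rho^{r-1}$. Make $r$ successive parent draws. If the result is not a path, set $Z=0$. Each path is obtained with probability

$$\frac{1-\rho}{f\rho}\prod_{i=1}^r\Gamma_{u_{i-1}u_i}.$$

Freeze the sites as in $\mathbb E^{s,y,\mathbf u}$, and let $E=\{|Y_{u_r}|>s\}$. For large $C_1$, we have $s\ge2b/(1-\rho)$. Since $|m_{u_r}|\le b+\rho s$, the event $E$ forces

$$|\varepsilon_{u_r}|>t:=\frac{(1-\rho)s}{2b}.$$

Apply Lemma 5.3 with $w$ the point mass at $u_r$. Then $\chi\ge1/2$ on $E$, so its parameter can be taken equal to $1/4$. Evaluate in the planted field

$$Z=\frac{f\rho}{1-\rho}\,e^{s-s_*}\,4Q(t)\,\hat\Lambda_{u_0}J_{\mathbf u}\,\zeta.$$

By Lemmas 5.3 and 5.4, $\mathbb EZ=p(y)-p_{s_*}(y)$. For $C_1$ large enough, we also have, with probability one,

$$|Z|\le Cf\sup_{s\ge s_*}e^{s-s_*-cs^2}\le Cfe^{-cC_1^2fR^2}\le\delta^3.$$

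The expected cost of $Z$ is at most $C\,\mathbb E[(f+r)T(2s)]\le f\exp(C\log^2s_*)$.

*The bit.* With probability $1-\delta^2$, return a fair bit. Otherwise, generate $Z$ and, independently, a Bernoulli$(\delta/p_{s_*}(y))$ bit $\zeta'$ by Lemma 5.2. Then return 1 with probability $(1+\zeta'Z/\delta^3)/2$. The result has mean

$$\frac12+\frac{\delta^2}2\cdot\frac\delta{p_{s_*}(y)}\cdot\frac{p(y)-p_{s_*}(y)}{\delta^3}=\frac{p(y)}{2p_{s_*}(y)}.$$

On average, it uses at most one copy of $Z$, and at most $\delta^2\cdot10\delta^{-2}=10$ bits of mean $p_{s_*}(y)$. ∎

### S.10. Proof of Theorem 5.1

*Lemma 5.3 applies in Step 2.* Fix $k\ge1$ and a configuration in $E_k$ of the network clipped at $s_k$. Put $x_u=\kappa_{s_k}(Y_u)$. Let $I_u=1$ if $u$ is a rhythm site with $|\varepsilon_u(Y)|>t_k$, and $I_u=0$ otherwise. Since $t_k\ge1$, every site satisfies

$$|x_u|\le2bt_k+s_kI_u+\sum_{u'}\Gamma_{uu'}|x_{u'}|.$$

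Some $v\in F$ has $|x_v|>R_{k-1}$. As $x$ is bounded, we can iterate the inequality to get

$$R_{k-1}<\frac{2bt_k}{1-\rho}+s_k\sum_u\sum_{r\ge0}(\Gamma^r)_{vu}I_u.$$

The first term on the right equals $R_{k-1}/2$. If $I_u=1$, then $\mathbb P(|\varepsilon_u(Y)-\varepsilon'|>t_k)\ge1/2$. By (6),

$$\chi(Y)\ge\frac{(1-\rho)R_{k-1}}{4fs_k}=2\delta'.$$

*Exactness.* By Lemma 5.3, given $k\ge1$, Step 2 passes on a value $y$ with subdensity $\theta_k^{-1}p_{s_k}(y)\mathbb 1_{E_k}(y)$. The same formula holds for $k=0$. One round therefore produces an output with subdensity

$$\sum_{k\ge0}\frac{\theta_k}2\cdot\frac{p_{s_k}(y)\mathbb 1_{E_k}(y)}{\theta_k}\cdot\frac{p(y)}{2p_{s_k}(y)}=\frac{p(y)}4.$$

The rounds are independent. So the first output has density $p$, and four rounds are needed on average.

*Cost.* Since $1/\delta'\le Cf^{3/2}$, Theorem 4.1 and Lemmas 5.3 and 5.5 bound the expected cost of a round with index $k$ by $f^3\exp(C\log^2s_k)$. Moreover, $\log^2s_k\le C\log^2(2f)+Ck^2$. By Wald's identity, the total expected cost is at most

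$$\exp\big(C\log^2(2f)\big)\Big(1+\sum_{k\ge1}e^{Ck^2-4^k}\Big),$$

and the series converges. ∎
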